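# The Price of a Golden Ticket in Multiparameter Procurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Archbold, de Keijzer and Ventre design procurement auctions that are not obviously manipulable (NOM) by giving each agent a *golden ticket*, a bid profile on which she is paid the largest possible cost $h$. For single-parameter agents they obtain frugality ratio 2 against the second-best social cost. We determine what is possible for multiparameter agents. We consider deterministic, individually rational mechanisms in settings where no agent is indispensable and every feasible allocation has at least two winners. The optimal worst-case frugality ratio is exactly $1+\sqrt2$. The upper bound holds against the optimal cost, and the lower bound holds even against the second-best cost. Any constant guarantee requires sometimes paying an agent *more* than $h$. If individual payments are capped at $h$, the optimal ratio is $(1+o(1))\ln\tau/(\ln\ln\tau)^2$, where $\tau$ bounds the number of winners. For approximation factors greater than one, we also find the exact trade-off between social cost, frugality and the largest payment.

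## 1 Introduction

A buyer who does not know her suppliers' costs must pay both for their work and for their honesty. The second expense depends on how well the suppliers reason. A strategyproof mechanism must deter a lie that is profitable against even one profile of competing bids. Troyan and Morrill (2020) model agents who compare only the best and the worst outcome of each report. They call a mechanism *not obviously manipulable (NOM)* if lying improves neither.

Archbold, de Keijzer and Ventre (2024) turn this definition into a design method. Their Willy Wonka mechanisms use first-price payments on most profiles. For every bid they reserve a *golden ticket* profile, which realises the bidder's best case, and a *wooden spoon* profile, which controls her worst case. They treat the sale of goods for both single-parameter and multiparameter agents. They treat procurement only for single-parameter agents. There a golden ticket pays the largest possible cost $h$, and they bound the total payment by twice the cost of the second-best allocation.

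We study the remaining case, procurement from multiparameter agents. A small example shows the new difficulty. A buyer needs three units. Three small suppliers offer one unit each, and a large supplier offers one or two. Suppose the buyer minimises social cost and never pays anyone more than $h$. She must sometimes pay the large supplier almost $h$ for one unit. Now let the large supplier have cost $0$ for one unit and a tiny cost $\eta$ for two. Her best case must be to sell *one* unit for almost $h$. But that allocation is optimal only when its social cost is at most $2\eta$, so the overpayment is unbounded.

Golden tickets for different tasks must therefore carry different prices. We find the best guarantees that such prices can give.

**Related Work.** Frugality has been studied extensively for strategyproof mechanisms that hire single-parameter agents (Archer and Tardos, 2007; Karlin, Kempe and Tamir, 2005; Chen, Elkind, Gravin and Petrov, 2010). The benchmarks there come from competing solutions or first-price equilibria. Our mechanisms compete with the optimal social cost itself.

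Archbold, de Keijzer and Ventre (2023) characterise NOM implementability through profile labellings and introduce single-line mechanisms. The closest work after the Willy Wonka paper is by de Keijzer, Schäfer, Tsikiridis and Ventre (2025). They maximise value under a budget with single-parameter agents, and prove a tight deterministic approximation ratio of 2. They also show that the best-case constraints amount to one payment threshold per agent, and they arrange golden tickets so that they do not interfere. Our price lists are a multiparameter form of their thresholds, in the spirit of the classical taxation principle. The template of golden tickets, wooden spoons and first-price payments is that of Archbold et al. (2024). We know of no earlier frugality bounds for NOM mechanisms with multiparameter agents.

**Our Contribution.** All results concern deterministic, individually rational mechanisms with costs in $[0,h]$. We work in *team settings*, where every agent can lose and every feasible allocation has at least two winners. We impose no computational restrictions.

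We first show that the factor 2 does not extend to multiparameter agents, and identify the constant that replaces it.

> **Main Result 1 (informal).** Every team setting has a NOM mechanism that pays at most $1+\sqrt2$ times the optimal social cost. There is a team setting with 66 agents in which no NOM mechanism does better, even against the second-best cost.

The optimal mechanism sometimes pays an agent $\sqrt2\,h$, although nobody's cost exceeds $h$. Such a premium is unavoidable.

> **Main Result 2 (informal).** If individual payments are limited to $(1+\delta)h$ with $\delta>0$, the optimal worst-case frugality ratio over team settings is $\max\{1+\sqrt2,\,1/\delta\}$. If they are limited to $h$, it is $(1+o(1))\ln\tau/(\ln\ln\tau)^2$ over team settings with at most $\tau$ winners.

The lower bounds rest on a dichotomy. If an agent's best-case prices differ by less than $h$, they must grow geometrically along a sequence of ever larger tasks. A price gap of $h$ breaks this growth, because no type can then strictly prefer the lower-priced task. Theorems 3 and 5 also account for a required approximation factor $\alpha>1$ to the social cost.

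Finally, Archbold et al. (2024) ask whether payment rules that are not single-line can outperform single-line ones. In multiparameter procurement they can.

> **Main Result 3 (informal).** There is a team setting with three agents in which every single-line NOM mechanism that pays nothing to losers has frugality ratio at least $1+\sqrt3$ against the optimal cost.

## 2 Preliminaries

**Settings.** We scale costs so that $h=1$, and write $[k]=\{1,\dots,k\}$. Each of $n$ agents has a finite set $\mathcal A_i$ of *tasks*, consisting of the empty task $\emptyset$ and at least one other. The set $\mathcal A_i$ carries a partial order $\preceq$ with least element $\emptyset$. The types, or bids, of agent $i$ are all monotone functions $c_i:\mathcal A_i\to[0,1]$ with $c_i(\emptyset)=0$. If distinct nonempty tasks are incomparable, this is the unrestricted bidding language of Archbold et al. (2024). Ordering bundles by inclusion gives monotone combinatorial costs.

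The feasible allocations form a set $\mathcal A\subseteq\prod_i\mathcal A_i$. The *winners* of $S\in\mathcal A$ are the agents with $S_i\ne\emptyset$, and the others *lose*. In a **team setting**, each agent loses in some feasible allocation, and each feasible allocation has at least two winners. These conditions imply $n\ge3$.

**Mechanisms.** A mechanism maps each bid profile $\mathbf b$ to an allocation $a(\mathbf b)\in\mathcal A$ and payments $p_i(\mathbf b)$. An agent of type $c_i$ has utility $u_i(\mathbf b;c_i)=p_i(\mathbf b)-c_i(a_i(\mathbf b))$. All mechanisms are deterministic and *individually rational*, that is, $p_i(\mathbf b)\ge b_i(a_i(\mathbf b))$. A mechanism has *premium at most $\delta$* if no payment $p_i(\mathbf b)$ exceeds $1+\delta$. It is *capped* if no payment exceeds $1$.

**Incentive compatibility.** A mechanism is NOM if, for all $i$, $c_i$ and $b_i$,
$$
\sup_{\mathbf b_{-i}}u_i(c_i,\mathbf b_{-i};c_i)\ge\sup_{\mathbf b_{-i}}u_i(b_i,\mathbf b_{-i};c_i),
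\qquad
\inf_{\mathbf b_{-i}}u_i(c_i,\mathbf b_{-i};c_i)\ge\inf_{\mathbf b_{-i}}u_i(b_i,\mathbf b_{-i};c_i).
$$
The first condition is called BNOM and the second WNOM. Our lower bounds use only BNOM.

**Benchmarks.** The social cost of $S$ is $\sum_i b_i(S_i)$. Let $C^*(\mathbf b)$ be the least social cost. Following Archbold et al. (2024), let $C^{(2)}(\mathbf b)$ be the least social cost strictly above $C^*(\mathbf b)$. We set it to $\infty$ if there is none.

For $\alpha,\beta\ge1$, a mechanism is *$\alpha$-approximate* against a benchmark if its social cost is always at most $\alpha$ times the benchmark. It is *$\beta$-frugal* if its total payment is always at most $\beta$ times the benchmark. The benchmark is $C^*$ unless we say otherwise. A guarantee against $C^*$ implies the same guarantee against $C^{(2)}$. By individual rationality, a $\beta$-frugal mechanism is also $\beta$-approximate.

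**Sole winners.** If sole winners are allowed, no finite ratio can be guaranteed, even against $C^{(2)}$. Let either of two agents do a job alone, the first in either of two ways, and take a $\beta$-frugal mechanism. If the first agent bids $(x,2x)$ with $0<2\beta x<1$ and her rival bids $1$, she wins and is paid at least $x$. If she truthfully bids $(0,\eta)$, she is paid at most $\beta\eta$. This violates BNOM for small $\eta>0$.

## 3 Lower Bounds

We use one family of team settings. In $E_N$ the buyer needs exactly $N+1$ units. There are $N+1$ *small suppliers*, each offering one unit. A *large supplier*, agent $0$, can provide any quantity $q\in[N]$ in either of two modes. We index her tasks by $s=N+1-q\in[N]$, the number of small suppliers who must join her. Every bid below is nondecreasing in $q$ within each mode, so it does not matter whether such monotonicity is imposed.

Throughout this section, fix a BNOM mechanism on $E_N$ that is $\alpha$-approximate and $\beta$-frugal **against $C^{(2)}$**. It may pay losers. For $s\in[N]$ define
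$$
F(s)=\sup\{p_0(\mathbf b):\text{at least $s$ small suppliers win on }\mathbf b\},\qquad Q=F(1).
$$
The function $F$ is nonincreasing, and $Q$ is the supremum of all payments to agent $0$.

For a nonincreasing $g:[N]\to[0,1]$ and $\eta>0$, let $g^\eta$ be the type with cost $g(s)$ in the first mode and $\min\{1,g(s)+\eta\}$ in the second. We use two observations.

* **(O1)** Suppose agent $0$ bids $g^\eta$, that $g(s)<1$, and that some $s$ small suppliers bid $y$ in total. Then $C^{(2)}\le g(s)+y+\eta$. Indeed, the two modes give two allocations of different costs, both within this bound.
* **(O2)** Suppose $g(s)=0$ for all $s\ge k$. Then the best-case truthful utility of $g^\eta$ is at least $F(k)-\eta$. Indeed, every outcome with at least $k$ small winners costs this type at most $\eta$, and BNOM applies.

**Lemma 1 (Range of prices).** $F(N)\ge1/\alpha$ and $Q\le\beta-1$. In particular, $\beta>1$.

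*Proof.* Take $x,\eta>0$ with $\alpha(x+\eta)<1$. Let agent $0$ bid $g^\eta$, where $g(N)=x$ and $g(s)=1$ for $s<N$. Let $N$ small suppliers bid $0$ and the last bid $1$. By (O1), the chosen allocation costs less than $1$. It therefore has exactly $N$ small winners, and agent $0$ is paid at least $x$. Hence $F(N)\ge1/\alpha$.

Now let agent $0$ truthfully bid $g^\eta$ with $g\equiv0$. On any such profile let $y\le1$ be the lowest small bid. Some small supplier wins, so (O1) gives $p_0+y\le\beta(y+\eta)$. Thus $p_0\le\beta-1+\beta\eta$. By (O2), $Q-\eta\le\beta-1+\beta\eta$. Let $\eta\to0$. ∎

The next lemma is the main step. We construct a type whose best case requires many small winners. If the price for working with fewer of them is only slightly higher, then this type can replace most of them cheaply. The benchmark on her golden ticket is then too small to cover her payment.

**Lemma 2 (Growth of prices).** Suppose $Q<1+1/\alpha$. Let $1\le s<k\le N$ and $r=s/k$. Then
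$$
F(s)\ge\Big(1+\frac{1-\alpha r}{\beta-1}\Big)F(k).\tag{1}
$$
If $r\le1/\beta$, then also
$$
F(s)\ge\Big(1+\frac{1-r}{\beta-1}\Big)F(k).\tag{2}
$$

*Proof.* Write $f=F(k)$ and $\Delta=F(s)-f\ge0$. Since $f\ge1/\alpha$, we can choose $\eta$ with $0<3\eta<1+f-Q$. Define
$$
g(s')=\begin{cases}F(s')-f+3\eta&\text{if }s'<k,\\0&\text{if }s'\ge k.\end{cases}
$$
This function is nonincreasing and takes values in $[0,1)$.

By (O2), there is a profile on which type $g^\eta$ bids truthfully and has utility above $f-2\eta$. An outcome with $s'<k$ small winners gives her at most $F(s')-g(s')=f-3\eta$. So this profile has at least $k$ small winners. Let $Y$ be their total bid, and let $B$ be the value of $C^{(2)}$ on the profile. Then
$$
f-2\eta+Y\le\beta B,\qquad Y\le\alpha B,\qquad B\le Y+\eta,\qquad B\le\Delta+rY+4\eta.
$$
The first inequality follows from frugality and the second from approximation. The third is (O1) applied to any $k$ small winners. The fourth is (O1) applied to the $s$ cheapest small winners.

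Both $Y$ and $B$ stay bounded as $\eta\to0$. Passing to a limit point gives $Y,B\ge0$ with
$$
f+Y\le\beta B,\qquad B\le Y\le\alpha B,\qquad B\le\Delta+rY.
$$
It follows that $f\le(\beta-1)B$ and $\Delta\ge(1-\alpha r)B$. This proves (1) when $\alpha r\le1$. Otherwise (1) follows from $\Delta\ge0$.

If $r\le1/\beta$, then $\kappa=(\beta-1)/(1-r)$ lies in $[0,\beta]$. Hence
$$
f+Y\le\beta B\le\kappa(\Delta+rY)+(\beta-\kappa)Y=\kappa\Delta+Y,
$$
which is (2). ∎

**Theorem 1.** Let a BNOM mechanism on $E_N$ be $\alpha$-approximate and $\beta$-frugal against $C^{(2)}$.

* (a) If $N=64$, then $\beta\ge1+\sqrt2$.
* (b) If $N$ is large enough in terms of $\alpha$ and $\beta$, then $Q\ge1+1/\alpha$ and $\beta\ge2+1/\alpha$.
* (c) If the mechanism is capped and $N\ge2$, then $\alpha>1$, and every real $u>\alpha$ satisfies
$$
\beta\ln\alpha\ \ge\ \Big(1-\frac\alpha u\Big)\big\lfloor\log_u(N-N/u)\big\rfloor.\tag{3}
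$$

*Proof.* (a) Suppose $\beta<1+\sqrt2$. The mechanism is $\beta$-approximate, so we may take $\alpha=\beta$. Lemma 1 gives $Q<\sqrt2<1+1/\beta$, so Lemma 2 applies. Use (2) with $r=1/4$ along the sequence $64,16,4,1$. This yields
$$
Q\ge(\sqrt2-1)\Big(1+\frac3{4\sqrt2}\Big)^3>0.414\cdot1.53^3>1.48>\sqrt2,
$$
a contradiction.

(b) Let $d=\lceil\beta\rceil\ge2$ and $N\ge d^m$. If $Q<1+1/\alpha$, then (2) along the powers of $d$ gives
$$
2>Q\ge\frac1\alpha\Big(1+\frac1{2(\beta-1)}\Big)^m.
$$
This fails for large $m$. Hence $Q\ge1+1/\alpha$, and Lemma 1 gives the bound on $\beta$.

(c) Here $Q\le1$, so Lemma 2 applies. If $\alpha=1$, then (1) gives $F(1)>F(2)\ge1$, which is impossible.

Let $\theta=1-\alpha/u$ and $m=\lfloor\log_u(N-N/u)\rfloor$. We may assume $m\ge1$. Put $k_0=1$ and $k_{j+1}=\lceil uk_j\rceil$. Then
$$
k_m\le1+u+\dots+u^m\le\frac{u^m}{1-1/u}\le N.
$$
Applying (1) along this sequence gives $1\ge\alpha^{-1}\big(1+\theta/(\beta-1)\big)^m$. Finally, $\ln\big(1+\theta/(\beta-1)\big)\ge\theta/(\beta-1+\theta)\ge\theta/\beta$, which proves (3). ∎

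## 4 Matching Mechanisms

The lower bounds suggest paying more for tasks that need fewer partners. We build a mechanism on this principle for an arbitrary team setting, and then choose its prices in two ways.

### 4.1 Price lists

First delete every feasible allocation that lies coordinatewise above another one. By monotonicity this preserves $C^*$. The result is still a team setting, and the largest number of winners does not increase. From now on, "allocation" means a remaining allocation. Let $\sigma(S)\ge1$ be the number of winners of $S$ minus one.

**Definition 1 (Lean tasks).** Let $i$ win in $S$. An *$i$-variant* of $S$ is an allocation $T$ with $T_j\preceq S_j$ for all $j\ne i$. The allocation $S$ is *$i$-lean* if no $i$-variant has fewer winners. A nonempty task of $i$ is *usable* if some allocation assigns it to her, and *lean* if some $i$-lean allocation does.

Agent $i$ wins in every $i$-variant of $S$, since otherwise $S$ would have been deleted. Every winner of a variant is thus a winner of $S$. Being an $i$-variant is transitive, which gives two facts.

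* **(L1)** An $i$-variant of $S$ with the fewest winners is $i$-lean.
* **(L2)** If $S$ is $i$-lean, then all its $i$-variants are $i$-lean and have the same winners.

For each usable task $A$ of $i$, fix a *witness* $S$ with $S_i=A$ and a *level* $\lambda_i(A)$, as follows. If $A$ is lean, choose $S$ to be $i$-lean and set $\lambda_i(A)=1$. Otherwise choose $S$ to minimise $\sigma(S)$ and set $\lambda_i(A)=\sigma(S)$. An allocation with two winners is lean for both of them, so the tasks of level 1 are exactly the lean tasks. In all cases,
$$
\lambda_i(T_i)\le\sigma(T)\quad\text{whenever $i$ wins in }T.\tag{4}
$$

Suppose allocations have at most $\tau$ winners. Fix $t\in(0,1)$ and a nonincreasing function $\pi:[\tau]\to[t,\infty)$ with $\pi(1)\ge1$. The *price* of a usable task is $P_i(A)=\pi(\lambda_i(A))$. All other tasks, including $\emptyset$, have price $0$. Put
$$
U_i(b_i)=\max_{A\in\mathcal A_i}\big(P_i(A)-b_i(A)\big)\ge0.
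$$
To keep the tickets of different agents apart, fix pairwise disjoint dense subsets $Z_1,\dots,Z_n$ of $(0,1)$.

**Definition 2 (Golden ticket).** Let $U_i(b_i)>0$. A *ticket* for $(i,b_i)$ consists of a task $A$ attaining $U_i(b_i)$, its witness $S$, and numbers $y,z$ such that

1. $0<y\le z\le1$ and $y\le\pi(\sigma(S))$; and
2. either $b_i(A)=0$, or both $y$ and $z$ lie in $Z_i$.

In the *ticket profile*, agent $i$ bids $b_i$. Each $j\ne i$ bids $y$ for every nonempty task $B\preceq S_j$, and $z$ for her other nonempty tasks.

These bids are monotone. On the ticket profile,
$$
\text{an $i$-variant $T$ of $S$ costs }b_i(T_i)+\sigma(T)\,y,\quad\text{and any other allocation costs at least }z.\tag{5}
$$

No profile is a ticket profile of two agents $i\ne j$. If it were, both agents would bid positively on all nonempty tasks. Their tickets would then use numbers from $Z_i$ and $Z_j$ respectively. A third agent's bid on a nonempty task would lie in both sets, which is impossible.

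Given one ticket for each pair $(i,b_i)$ with $U_i(b_i)>0$, we obtain the following mechanism.

> **Mechanism 1: Price-list procurement auction.** On input $\mathbf b$:
>
> 1. *(Wooden spoon.)* If at most one agent submits a nonzero bid, choose an allocation in which that agent, if any, loses. Pay nothing.
> 2. *(Golden ticket.)* Otherwise, if $\mathbf b$ is the ticket profile for some $(i,b_i)$, choose its witness $S$. Pay $P_i(S_i)$ to $i$, and pay the other agents their bids.
> 3. Otherwise, start from an optimal allocation $S$. While some agent $i$ has $b_i(S_i)>P_i(S_i)$, replace $S$ by an $i$-variant with the fewest winners. Choose the final allocation and pay all agents their bids.

**Lemma 3 (Incentives and ordinary profiles).** Mechanism 1 is individually rational and NOM. It pays nothing to losers and at most $\pi(1)$ to any agent. Outside Step 2, its total payment equals its social cost and is at most $C^*/t$.

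*Proof.* An agent selected in the loop of Step 3 holds a task that is not lean, because lean tasks have price at least $1$. Each iteration therefore reduces the number of winners, and the loop ends.

Until an agent is first selected, her task can only move down in her order. If she is never selected, her final cost is thus at most her initial cost. If she is selected, her initial cost exceeds $t$ and her final cost is at most $1$. So the final allocation costs at most $C^*/t$. In Step 1 both the cost and the payment are zero.

Individual rationality is clear, since the ticket holder's price exceeds her bid. Moreover, no agent is ever paid more than the price of her task. In Step 3 this is the stopping rule. In Step 2, a winner $j\ne i$ receives $y\le\pi(\sigma(S))\le P_j(S_j)$ by (4).

Consequently no report gives type $c_i$ utility above $U_i(c_i)$. If $U_i(c_i)=0$, truthful bidding attains this bound by individual rationality. Otherwise it attains the bound on the ticket profile, which has $n-1\ge2$ nonzero bids and so reaches Step 2. This proves BNOM.

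When all other agents bid zero, an agent is paid nothing whatever she reports. Every report thus has worst-case utility at most $0$. Truthful utility is never negative, which proves WNOM. ∎

It remains to choose the tickets. Write $x=b_i(A)$ and $\sigma=\sigma(S)$. On a ticket profile, the approximation and frugality requirements are
$$
x+\sigma y\le\alpha C^*,\qquad P_i(A)+\sigma y\le\beta C^*.\tag{6}
$$

**Lemma 4 (Perturbing a ticket).** Fix $i$, $b_i$, $A$ and $S$ as in Definition 2. Suppose both inequalities in (6) are strict for the profile with parameters $(y_0,1)$, where $0\le y_0<\min\{1,\pi(\sigma)\}$. Then some ticket for $(i,b_i)$ satisfies (6).

*Proof.* The optimal cost is a minimum of finitely many affine functions of $(y,z)$, so it is continuous. Choose $y\in Z_i$ slightly above $y_0$ and $z\in Z_i$ slightly below $1$. ∎

### 4.2 Paying a premium

We price lean tasks a full unit above the lowest price $t$. No agent then needs a ticket for a task of price $t$. An intermediate price at level 2 lets two partners on a ticket be paid $1/2$ each.

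**Theorem 2.** For every team setting and every $t\in(0,1)$, there is a NOM mechanism with premium at most $t$ that is $(1/t)$-approximate and $\max\{2+t,1/t\}$-frugal. In particular, $t=\sqrt2-1$ gives a $(1+\sqrt2)$-frugal mechanism.

*Proof.* Let $\alpha=1/t$ and $\beta=\max\{2+t,1/t\}$. Use Mechanism 1 with
$$
\pi(1)=1+t,\qquad\pi(2)=\max\{t,\tfrac12\},\qquad\pi(k)=t\quad(k\ge3).
$$
By Lemma 3, it suffices to find tickets satisfying (6).

Fix $(i,b_i)$ with $U_i(b_i)>0$, and choose a maximising task $A$, lean if possible. By (L1) agent $i$ has a lean task, and that task gives her utility at least $t$. Hence either $A$ is lean, or $A$ has level 2 and price $1/2>t$. Let $S$ be its witness, and put
$$
\bar y=\min\{1/\sigma,\pi(\sigma)\},\qquad Y=\sigma\bar y\le1,\qquad y_0=(1-x)\bar y.
$$

We claim that $S$ is optimal for the profile with parameters $(y_0,1)$. Its cost is $x+(1-x)Y\in[Y,1]$. By (5) we need only compare it with an $i$-variant $T$. Since $A$ is a maximiser,
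$$
b_i(T_i)\ge x+P_i(T_i)-P_i(A).\tag{7}
$$
There are three cases.

* If $A$ is lean, then (L2) gives $P_i(T_i)=P_i(A)$ and $\sigma(T)=\sigma$.
* If $A$ has level 2 and $\sigma(T)=\sigma=2$, then (4) gives $P_i(T_i)\ge P_i(A)$.
* If $A$ has level 2 and $\sigma(T)=1$, then $P_i(T_i)-P_i(A)=\frac12+t>y_0$.

In each case, (5) and (7) show that $T$ costs at least as much as $S$. This proves the claim. In particular $C^*\ge Y>0$, and the first inequality in (6) is strict.

Next we check that $1+t+Y\le\beta Y$. If $Y=1$, this is $2+t\le\beta$. If $Y<1$, then $\sigma\ge3$ and $Y=\sigma t\ge3t$. Hence $t<1/3$, and
$$
1+\frac{1+t}{Y}\le\frac{1+4t}{3t}<\frac1t\le\beta.
$$
The total payment is therefore at most $1+t+(1-x)Y\le\beta C^*-xY$.

If $x=0$, then $(y,z)=(\bar y,1)$ is a valid ticket satisfying (6). If $x>0$, then both inequalities in (6) are strict and $y_0<\bar y$, so Lemma 4 applies. ∎

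Theorems 1(a) and 2 prove Main Result 1. We also obtain the trade-off between all three parameters.

**Theorem 3.** Let $\alpha>1$, $\beta\ge1$ and $\delta\in[0,\infty]$, and put $t=1/\min\{\alpha,\beta\}$. Every team setting admits an $\alpha$-approximate, $\beta$-frugal NOM mechanism with premium at most $\delta$ if and only if
$$
\delta\ge t\qquad\text{and}\qquad\beta\ge2+t.
$$
The same equivalence holds against $C^{(2)}$.

*Proof.* If the inequalities hold, then $t<1$ and Theorem 2 provides the mechanism. Conversely, such a mechanism is $(1/t)$-approximate and $\beta$-frugal against $C^{(2)}$. On $E_N$ with $N$ large, Theorem 1(b) gives $1+\delta\ge Q\ge1+t$ and $\beta\ge2+t$. ∎

Taking $\alpha=\beta$ imposes no separate requirement on social cost. The optimal ratio with premium $\delta>0$ is then $\max\{1+\sqrt2,1/\delta\}$. With an unrestricted premium and $1<\alpha\le1+\sqrt2$, the optimal ratio is $2+1/\alpha$.

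### 4.3 Capped payments

Under a cap, Lemma 2 forces prices to rise steadily as the number of partners falls. A power law achieves the asymptotically optimal ratio.

**Theorem 4.** Consider a team setting with at most $\tau$ winners in each allocation. Let $\alpha>1$ and $\varepsilon=\ln\alpha/\ln\tau$. Let $u\ge1$ satisfy $u<\alpha(1+\ln u)$ and $\varepsilon u<1$. Then there is a capped NOM mechanism that is $\alpha$-approximate and $\beta$-frugal, where
$$
\beta=\alpha+\frac{\ln\tau}{(1+\ln u)\ln\alpha}.
$$

*Proof.* Use Mechanism 1 with $t=1/\alpha$ and $\pi(k)=k^{-\varepsilon}$. Then $\pi(1)=1$ and $\pi(\tau)=t$. By Lemma 3, it again suffices to find tickets satisfying (6).

Write $v=1+\ln u\le u$. Given $(i,b_i)$ with $U_i(b_i)>0$, take any maximising task $A$, with witness $S$. Let $p=P_i(A)$, so that $x<p\le1$. Put
$$
y_0=\frac{\max\{0,\ \varepsilon pu-x\}}{\sigma}.
$$
Since $\varepsilon\le\varepsilon u<1$, we have $y_0<1/\sigma\le\pi(\sigma)\le1$. On the profile with parameters $(y_0,1)$, the allocation $S$ costs $\max\{x,\varepsilon pu\}$.

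Let $T$ be an $i$-variant of $S$, and let $r=\sigma(T)/\sigma\in(0,1]$. Then $P_i(T_i)\ge pr^{-\varepsilon}$. If $A$ is lean, this follows from (L2). Otherwise $p=\sigma^{-\varepsilon}$, and it follows from (4). As in (7),
$$
b_i(T_i)\ge x+p(r^{-\varepsilon}-1)\ge x+\varepsilon p\ln(1/r).
$$
Thus $T$ costs at least $x$. It also costs at least
$$
\varepsilon p\ln(1/r)+r(x+\sigma y_0)\ \ge\ \varepsilon p\big(\ln(1/r)+ru\big)\ \ge\ \varepsilon pv,
$$
where the last step uses $ru\ge1+\ln(ru)$. Every other allocation costs at least $1$. Hence $C^*\ge\max\{x,\varepsilon pv\}>0$.

The cost of $S$ is therefore at most $(u/v)C^*<\alpha C^*$. The total payment is at most
$$
p+\varepsilon pu\le\Big(\frac1{\varepsilon v}+\frac uv\Big)C^*<\beta C^*.
$$
Lemma 4 completes the proof. ∎

Let $\rho(\tau)$ be the infimum of those $\beta$ for which every team setting with at most $\tau$ winners has a capped, $\beta$-frugal NOM mechanism. Define $\rho_\alpha(\tau)$ in the same way for mechanisms that must also be $\alpha$-approximate.

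**Theorem 5.** Fix $\alpha>1$, and let $w>1$ be the solution of $e^{w-1}=\alpha w$. As $\tau\to\infty$,
$$
\rho(\tau)=(1+o(1))\frac{\ln\tau}{(\ln\ln\tau)^2},
\qquad
\rho_\alpha(\tau)=(1+o(1))\frac{\ln\tau}{w\ln\alpha}.
$$
Both statements also hold against $C^{(2)}$.

*Proof.* Write $L=\ln\tau$. For the lower bounds we use $E_{\tau-1}$, whose allocations have at most $\tau$ winners.

We begin with $\rho(\tau)$. A capped mechanism that is $\beta$-frugal with $\beta\le L$ is $L$-approximate. Apply (3) with approximation factor $L$ and $u=L\ln L$. This gives $\beta\ln L\ge(1-o(1))L/\ln L$, as required.

For the upper bound, apply Theorem 4 with both the approximation factor and $u$ equal to $K=L/(\ln L)^3$. Its hypotheses hold for large $\tau$, since $K>1$ and $\varepsilon u=\ln K/(\ln L)^3<1$. The resulting ratio is
$$
K+\frac{L}{(1+\ln K)\ln K}=(1+o(1))\frac{L}{(\ln L)^2}.
$$

For $\rho_\alpha(\tau)$, apply (3) with $u=e^{w-1}=\alpha w$. This gives
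$$
\beta\ln\alpha\ge\Big(1-\frac1w\Big)\Big(\frac{L}{w-1}-O(1)\Big)=\frac Lw-O(1).
$$
For the upper bound, note that $u/(1+\ln u)$ increases on $[1,\infty)$ and equals $\alpha$ at $u=e^{w-1}$. Theorem 4 therefore applies to each fixed $u\in[1,e^{w-1})$ once $\tau$ is large. Let $\tau\to\infty$, and then let $u\to e^{w-1}$. ∎

## 5 Single-Line Mechanisms

In a *single-line* mechanism, the profiles that give the extreme utilities for a bid do not depend on the bidder's true type (Archbold et al., 2023, 2024). We use only the best-case half of this property. It says that for every $i$ and $b_i$, one profile $\mathbf b_{-i}$ maximises $u_i(b_i,\mathbf b_{-i};c_i)$ for all types $c_i$ at once.

The *triangle setting* has three agents, numbered modulo 3. Each has two incomparable tasks, *forward* and *backward*. There are three feasible allocations. In the $i$th, agent $i$ works forward and agent $i+1$ works backward. This is a team setting, so Theorem 2 gives a $(1+\sqrt2)$-frugal NOM mechanism. By Lemma 3 it pays nothing to losers.

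**Theorem 6.** In the triangle setting, every $\beta$-frugal, single-line BNOM mechanism that pays nothing to losers has $\beta\ge1+\sqrt3$.

*Proof.* Fix $x\in(0,1]$ with $\beta x<2$. Let $d$ be the bid of $x$ for the forward task and $1$ for the backward task. When everyone bids $d$, some agent $i$ works backward and is paid at least $1$.

Now let $i$ bid $d$, let $i+1$ bid $0$ for her backward task, and set all remaining entries to $1$. One allocation costs $x$ and the other two cost $2$. So $i$ works forward and is paid at least $x$. Thus the bid $d$ can obtain either task for $i$, with a payment of at least $x$.

Consider the common best-case profile for $(i,d)$. Agent $i$ wins there, since losing would give the zero type utility $0<x$. Let $p$ be her payment. Take the type with cost $1$ for the task she receives and $0$ for the other. This profile is best for that type too, so $p-1\ge x$.

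If $i$ truthfully bids zero, then $C^*\le1$ and the other agents receive at least $C^*$ in total. She is therefore paid at most $(\beta-1)C^*\le\beta-1$. By bidding $d$ she could receive $p\ge1+x$, so BNOM gives $\beta\ge2+x$.

In particular $\beta>2$, and we may let $x\to2/\beta$. Then $\beta\ge2+2/\beta$, which means $\beta\ge1+\sqrt3$. ∎

## 6 Conclusion

For deterministic mechanisms in team settings, the worst-case price of excluding obvious manipulations is exactly $1+\sqrt2$. Any constant guarantee over these settings needs golden tickets that pay more than the largest possible cost. Without that premium, the optimal ratio grows as $\ln\tau/(\ln\ln\tau)^2$.

Several questions remain. Theorem 3 excludes exact cost minimisation. There Theorem 1(b) gives a lower bound of 3, but our way of separating tickets needs $\alpha>1$. We have not addressed running time, or randomised mechanisms that are NOM in expectation. Finally, the types used in Lemma 2 have strong diseconomies of scale. It would be interesting to know the optimal ratio when all costs are subadditive.
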